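# THE COMPUTABLE TESTABILITY OF THEORIES ASSIGNING UNCOMPUTABLE CHANCES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let a theory specify a stationary ergodic law for data from a finite set, and let its rivals be all other such laws. We ask how uncomputable its chances can be if a computer can test it on a single data stream. A computable sequential test of power one exists exactly when some constant multiple of the law is lower semicomputable. A computable consistent significance test exists exactly when Solomonoff's prior dominates the law, and if one significance level is attainable then all are. With three possible observations, these two conditions differ from each other and from computability, computable weak and strong consistency differ, and a law with non-arithmetical chances can be computably verified in the limit in probability.

## 1. INTRODUCTION

The textbook recipe for a significance test has three steps. One chooses a level, say 5%. One calculates from the theory a set of outcomes whose chance is at most that level. Then one looks to see whether the data fall in the set. It seems that a computer unable to calculate the theory's chances must be stopped at the second step.

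Kelly and Schulte (1995) showed that the parallel argument about deterministic theories is unsound: a computer can refute with certainty a complete theory whose predictions are not arithmetical. But their example needs infinitely many possible observations. When there are finitely many, they proved that a complete theory has computable predictions even if it is only computably verifiable in the limit (their Lemma 7.B.4). They closed by listing probability among the factors their study omits.

Suppose, then, that there are finitely many possible observations, and that a theory gives the chance of every finite sequence of them. We assume that the theory and its rivals are stationary and ergodic, so that chances show up as long-run frequencies. *What must a computer be able to derive about the chances in order to test the theory?*

For the standard kinds of statistical test we give necessary and sufficient conditions. A sequential test requires the chances up to a single constant factor, which may be uncomputable. A test whose chance of error tends to zero requires strictly less. A consistent test at a fixed significance level requires less again, and exists just in case Solomonoff's universal prior dominates the theory. It follows from the proof that a computable test at the 99% level guarantees one at the 1% level, although no single program handles all levels unless the chances are computable. The guarantee fails for incomplete hypotheses: one of these can be tested by a computer at 5% but not at 1%. Finally, under a slightly weaker standard of success, non-arithmetical predictions return with only three possible observations.

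The nearest earlier results are of three kinds.

First, there is the theory of testing without regard to computability. Ryabko and Ryabko (2010) test any ergodic law against all others at any level, by a method that consults the law's chances, and Ryabko (2009) treats composite hypotheses. For independent sampling, Genin and Kelly (2017) and Boeken et al. (2026) give topological criteria under which success in probability and almost sure success coincide. Yao (2026) separates weak from strong testability in general. The distinctions among complete theories drawn here all vanish if methods may be uncomputable.

Second, Leshem (2026) determines which subsets of a uniformly computable list of means are computably testable. There each parameter value is computable, and the difficulty lies in the set.

Third, computable ergodic theory supplies uncomputable ergodic laws that are close to computable objects. In particular, Hoyrup (2014) constructed two whose sum is computable. It follows from Theorem 5.3 below that both are computably testable. Borrowed techniques are credited in the notes.

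## 2. CHANCE THEORIES AND THEIR PREDICTIONS

Let $O$ be a finite set of at least two possible observations. A ***word*** is a member of $O^*$, and a ***data stream*** is a member of $O^\omega$. The first $n$ items of a stream $x$ form the word $x|n$, and the shift $T$ deletes the first item. For a measure $\lambda$ on streams, $\lambda(w)$ is the measure of the streams extending $w$. Sets of words are treated likewise, and $\lambda_n$ is the induced distribution on $O^n$.

A probability measure is ***stationary*** if it is $T$-invariant, and ***ergodic*** if, in addition, each invariant event has measure 0 or 1. A ***chance theory*** is an ergodic measure $\mu$. Its ***predictions*** are the numbers $\mu(w)$, and its ***rivals*** are all the other chance theories on $O^\omega$.

Let $\mathrm{fr}_w(u)$ be the number of occurrences of $u$ in $w$, divided by $|w|$ (and 0 if $w$ is empty). Effectively list the nonempty words as $u_1,u_2,\dots$, and put

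$$d(f,g)=\sum_j 2^{-j}\,|f(u_j)-g(u_j)|.$$

As an argument of $d$, a word $w$ stands for $\mathrm{fr}_w$. The $d$-diameter of a nonempty finite set of words is a rational number that we can compute. A stream $x$ is ***generic*** for $\mu$ if $d(x|n,\mu)\to0$.

We use two classical facts (see Gray 1988).

*The ergodic theorem.* If $\mu$ is a chance theory, then $\mu$-almost every stream is generic for $\mu$. So for each $r>0$, the sets

$$G^\mu_n(r)=\{w\in O^n: d(w,\mu)\le r\}$$

have $\mu$-measure tending to 1.

*Ergodic decomposition.* For each stationary $\lambda$ there is a unique probability measure $Q_\lambda$ on chance theories such that $\lambda(B)=\int\nu(B)\,dQ_\lambda(\nu)$ for all Borel $B$. In particular, $\lambda\ge Q_\lambda\{\mu\}\cdot\mu$.

## 3. TEST METHODS AND TWO READINGS OF RELIABILITY

A ***method*** is a total function $\alpha:O^*\to\{0,1\}$, where 0 signifies rejection. Write $A_n=\{w\in O^n:\alpha(w)=1\}$. A ***level*** is a number $a$ with $0<a<1$. It takes the place of certainty in Kelly and Schulte's criteria.¹

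Each criterion now has two readings. The ***pathwise*** reading concerns the whole sequence of conjectures.

> $\alpha$ ***refutes $\mu$ at level $a$*** $\Leftrightarrow$ the event that $\alpha$ ever outputs 0 has chance at most $a$ under $\mu$, and chance 1 under each rival.
>
> $\alpha$ ***verifies $\mu$ in the limit*** $\Leftrightarrow$ the event that $\alpha$ stabilizes to 1 has chance 1 under $\mu$, and chance 0 under each rival.
>
> $\alpha$ ***refutes $\mu$ in the limit*** $\Leftrightarrow$ the event that $\alpha$ stabilizes to 0 has chance 0 under $\mu$, and chance 1 under each rival.

The reading ***in chance*** takes one sample size at a time.

> $\alpha$ ***refutes $\mu$ at level $a$*** $\Leftrightarrow$ $\mu(A_n)\ge1-a$ for all $n$, and $\nu(A_n)\to0$ for each rival $\nu$.
>
> $\alpha$ ***verifies $\mu$ in the limit*** $\Leftrightarrow$ $\mu(A_n)\to1$, and $\liminf\nu(A_n)=0$ for each rival $\nu$.
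>
> $\alpha$ ***refutes $\mu$ in the limit*** $\Leftrightarrow$ $\limsup\mu(A_n)=1$, and $\nu(A_n)\to0$ for each rival $\nu$.

On either reading, $\alpha$ ***decides $\mu$ in the limit*** if it both verifies and refutes $\mu$ in the limit.

Statisticians know the two kinds of refutation at a level as sequential tests of power one and consistent significance tests. They know the two kinds of limiting decision as strong and weak consistency.

## 4. EFFECTIVE DERIVATION OF CHANCES

A nonnegative function $f$ on words is ***lower semicomputable*** if the relation $q<f(w)$, for rational $q$, is recursively enumerable (r.e.). A lower semicomputable probability measure is computable, because its values on $O^n$ sum to 1.

For distributions $p,p'$ on $O^n$, let

$$\|p-p'\|=\max_{A\subseteq O^n}|p(A)-p'(A)|=1-\sum_w\min(p(w),p'(w)).$$

A ***simulation*** is a computable sequence $(p_n)$ in which $p_n$ is a rational probability distribution on $O^n$. We need three notions of derivability that fall short of computability.

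> $\mu$ is ***derivable up to scale*** $\Leftrightarrow$ $c\mu$ is lower semicomputable for some real $c>0$.
>
> $\mu$ is ***asymptotically derivable*** $\Leftrightarrow$ $\|p_n-\mu_n\|\to0$ for some simulation $(p_n)$.
>
> $\mu$ is ***roughly derivable*** $\Leftrightarrow$ $t\mu\le f\le\mu$ for some $t>0$ and some lower semicomputable $f$.

A ***semimeasure*** is a function $m:O^*\to[0,1]$ with $m(w)\ge\sum_{o\in O}m(wo)$. It ***dominates*** $f$ if $m\ge cf$ for some $c>0$. Some lower semicomputable semimeasure dominates all the others (Zvonkin and Levin 1970). Fix one and call it $M$. This is the usual form of Solomonoff's (1964) universal prior.

## 5. DERIVABILITY AND TESTABILITY

THEOREM 5.1. *Let $O$ be finite and let $\mu$ be a chance theory. Each unstarred entry in the table is necessary and sufficient for a computable method to test $\mu$ in the indicated sense. In the starred cases $\mu$ must be hyperarithmetical, and for $O=\{0,1,2\}$ it need not be arithmetical.*

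| | Sense of computable testability | Pathwise | In chance |
|---|---|---|---|
| a | refutable at each rational level, by one program given the level | computable | computable |
| b | refutable at every level | derivable up to scale | roughly derivable |
| c | refutable at some level | derivable up to scale | roughly derivable |
| d | decidable in the limit | derivable up to scale | asymptotically derivable |
| e | verifiable in the limit | derivable up to scale | no arithmetical bound\* |
| f | refutable in the limit | no arithmetical bound\* | no arithmetical bound\* |

THEOREM 5.2. *For chance theories over a finite $O$,*

$$\text{computable}\Rightarrow\text{derivable up to scale}\Rightarrow\text{asymptotically derivable}\Rightarrow\text{roughly derivable}.$$

*For $O=\{0,1,2\}$, none of these implications reverses. Every roughly derivable theory is computable from the halting problem, and for $O=\{0,1,2\}$ some theory derivable up to scale computes the halting problem.*

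THEOREM 5.3. *A chance theory $\mu$ over a finite $O$ is computably refutable in chance at some level (equivalently, at every level) just in case $M$ dominates $\mu$. Otherwise $M(x|n)/\mu(x|n)\to0$ for $\mu$-almost every $x$.*

The pathwise column resembles Kelly and Schulte's column for complete theories with finite $O$. Refutation, limiting decision and limiting verification again coincide, though they now tolerate one uncomputable constant. In the other column the three come apart, and in an unfamiliar order: limiting decision is strictly *harder* than refutation at every level.

Dependence among the observations is essential. If independent tosses of a coin with bias $\theta$ are roughly derivable by means of $f$, then $\theta=\sup_n f(1^n)^{1/n}$ and $1-\theta=\sup_n f(0^n)^{1/n}$, so $\theta$ is computable.

Theorem 5.3 offers some consolation to the Bayesians whom Kelly and Schulte criticized. The quantity $\log(\mu(x|n)/M(x|n))$ is the total logarithmic loss that $M$ suffers in excess of the theory's own. It is bounded above if the theory has a computable significance test, and otherwise it almost surely tends to infinity. So one prior, chosen with no theory in view, keeps pace with exactly those theories that have such tests.²

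## 6. PROOFS OF THE THEOREMS

We first collect three tools. Then we prove the equivalences column by column, and finally we construct the examples.

### 6.A. *Three Tools*

LEMMA 6.A.1.³ The least chance of a word compatible with an effective list of constraints is lower semicomputable.

That is, let $B_0,B_1,\dots$ be a computable sequence of clopen sets, let $t$ be rational, and put

$$\mathcal K=\{\lambda\text{ stationary}:\lambda(B_j)\ge t\text{ for all }j\},\qquad m_{\mathcal K}(w)=\min_{\lambda\in\mathcal K}\lambda(w),$$

where an empty minimum is 1. Then, uniformly in $t$ and the sequence, $m_{\mathcal K}$ is lower semicomputable and the condition $\mathcal K=\emptyset$ is r.e.

*Proof.* Let $\mathcal K_N$ consist of the distributions on $O^N$ that have equal marginals on the first and last $N-1$ coordinates, and that satisfy those constraints with $j\le N$ which mention only the first $N$ coordinates. This is a rational polytope. Members of $\mathcal K$ and of $\mathcal K_{N+1}$ restrict to members of $\mathcal K_N$. By compactness, any sequence $\lambda^N\in\mathcal K_N$ has a subsequence converging on every word to a member of $\mathcal K$.

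So $\mathcal K$ is empty just in case some $\mathcal K_N$ is, and the minimum of $\lambda(w)$ over $\mathcal K_N$ increases to $m_{\mathcal K}(w)$. Linear programming decides whether $\mathcal K_N$ is empty and computes these minima. ∎

LEMMA 6.A.2. A stationary measure that keeps passing a test of $\mu$ contains a share of $\mu$.

That is, suppose $\nu(A_n)\to0$ for every rival $\nu$ of $\mu$. If $\lambda$ is stationary and $\lambda(A_n)\ge t$ for all large $n$, then $\lambda\ge t\mu$.

*Proof.* For large $n$ we have $t\le Q_\lambda\{\mu\}+\int_{\nu\ne\mu}\nu(A_n)\,dQ_\lambda(\nu)$. The integral tends to 0 by dominated convergence. ∎

LEMMA 6.A.3. Small sets of substantial chance close in on the truth.

That is, let $A_n\subseteq O^n$ be given for infinitely many $n$, with diameters tending to 0 and with $\liminf\mu(A_n)>0$. Then $\max_{w\in A_n}d(w,\mu)\to0$. Hence under each rival, almost surely $x|n\in A_n$ for only finitely many $n$.

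*Proof.* For each $r>0$, the set $A_n$ meets $G^\mu_n(r)$ when $n$ is large. This gives the first claim. For the second, if $x$ is generic for a rival $\nu$, then $d(x|n,\mu)\to d(\nu,\mu)>0$. ∎

### 6.B. *The Pathwise Column*

LEMMA 6.B.1. If a computable method pathwise refutes $\mu$ at some level, or pathwise verifies $\mu$ in the limit, then $\mu$ is derivable up to scale.

*Proof.* In either case there is an $N$ such that the set

$$C=\{x:\alpha(x|n)=1\text{ for all }n\ge N\}$$

has positive chance under $\mu$ and chance 0 under every rival. Hence $\lambda(C)=Q_\lambda\{\mu\}\,\mu(C)$ for every stationary $\lambda$.

Choose a rational $t$ with $0<t<\mu(C)$, and let $c=t/\mu(C)$. Since $C$ is the intersection of a computable decreasing sequence of clopen sets, Lemma 6.A.1 applies to

$$\mathcal K=\{\lambda:\lambda(C)\ge t\}=\{\lambda:Q_\lambda\{\mu\}\ge c\}.$$

Evidently $m_{\mathcal K}\ge c\mu$. Given a nonempty $w$, take an observation $o$ other than the first item of $w$, and let $\pi$ be the point mass on $o^\omega$. Then $c\mu+(1-c)\pi$ belongs to $\mathcal K$ and gives $w$ the chance $c\mu(w)$. So $m_{\mathcal K}=c\mu$ on nonempty words. The value of $c\mu$ at the empty word is the sum of its values on $O$. ∎

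LEMMA 6.B.2. If $\mu$ is derivable up to scale, then computable methods pathwise refute $\mu$ at every level and pathwise decide $\mu$ in the limit.

*Proof.* Let $c\mu$ be lower semicomputable and let $a$ be a level. Multiplying $c$ by a rational, we may suppose that $t=1/c$ lies in $(1-a,1)$. Then the condition $\mu(B)>t$ is r.e. in the clopen set $B$.

Let $n_0=0$ and $C_0=O^0$. Given $C_{k-1}$ with $\mu(C_{k-1})>t$, search for $n_k>\max(n_{k-1},k^2)$ and $C_k\subseteq O^{n_k}$ such that:

1. every member of $C_k$ extends a member of $C_{k-1}$;
2. $C_k$ has diameter at most $1/k$;
3. $\mu(C_k)>t$.

The search halts, because for large $n$ the members of $G^\mu_n(1/2k)$ that extend members of $C_{k-1}$ form such a set. Let $C=\{x:x|n_k\in C_k\text{ for all }k\}$. Then $\mu(C)\ge t$, and by Lemma 6.A.3 every rival gives $C$ chance 0. So the method that outputs 0 once it sees some $x|n_k\notin C_k$ refutes $\mu$ at level $a$.

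The limiting method works as follows. On a word $w$ with $n_k+k\le|w|<n_{k+1}+k+1$, it outputs 1 just in case, for some $j\le k$, the block of length $n_k$ starting at position $j$ belongs to $C_k$.

Under $\mu$, ergodicity implies that almost surely $T^jx\in C$ for some $j$, and then the method stabilizes to 1. Suppose instead that $x$ is generic for a rival $\nu$. Each block examined is within distance $k/n_k<1/k$ of $x|n_k$, so these blocks approach $\nu$. The members of $C_k$ approach $\mu$. Hence the method stabilizes to 0. ∎

Given an oracle for $\mu$, this construction works for any chance theory. So uncomputable methods can test every chance theory in all the senses of Section 3.

### 6.C. *The Column for Testing in Chance*

LEMMA 6.C.1.⁴ A uniformly accurate simulation yields a significance test.

That is, let $\epsilon\in(0,1/3)$ be rational, and let $(p_n)$ be a simulation with $\|p_n-\mu_n\|\le\epsilon$ for all $n$. Then $\mu$ is computably refutable in chance at level $3\epsilon$, and $\mu$ is computable from the halting problem.

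*Proof.* Let $A_n$ be the first set of least diameter among those $A\subseteq O^n$ with $p_n(A)\ge1-2\epsilon$. Then $\mu(A_n)\ge1-3\epsilon>0$. For each $r>0$, the set $G_n^\mu(r)$ is a candidate when $n$ is large, so the diameters tend to 0. By Lemma 6.A.3, $\nu(A_n)\to0$ for each rival.

The same lemma shows that if $w_n$ is the first member of $A_n$, then $\mathrm{fr}_{w_n}(u)\to\mu(u)$ for every nonempty $u$. So $\mu$ is computable in the limit, and hence from the halting problem. ∎

LEMMA 6.C.2. The following are equivalent.

1. $\mu$ is computably refutable in chance at some level.
2. $\mu$ is roughly derivable.
3. $M$ dominates $\mu$.
4. With positive $\mu$-probability, $M(x|n)/\mu(x|n)$ does not tend to 0.
5. For each $\epsilon>0$, some simulation has $\|p_n-\mu_n\|\le\epsilon$ for all $n$.
6. $\mu$ is computably refutable in chance at every level.

*Proof.* (1 ⇒ 2) Let the level be $a$, and take a rational $t$ with $0<t\le1-a$. Let $\mathcal K$ consist of the stationary $\lambda$ with $\lambda(A_n)\ge t$ for all $n$. Since $\mu\in\mathcal K$, we have $m_{\mathcal K}\le\mu$. By Lemma 6.A.2, $m_{\mathcal K}\ge t\mu$. By Lemma 6.A.1, $m_{\mathcal K}$ is lower semicomputable.

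(2 ⇒ 3) Given $t\mu\le f\le\mu$, let $m(w)$ be the supremum of $\sum_{v\in P}f(v)$ over finite prefix-free sets $P$ of extensions of $w$, allowing $P=\{w\}$. Then $f\le m\le\mu$, and $m$ is a lower semicomputable semimeasure. So $M$ dominates $m$, which dominates $\mu$.

(3 ⇒ 4) is immediate.

(4 ⇒ 5)⁵ Let $0<\epsilon<1/2$. We first simulate some measure that has a density with respect to $\mu$, and then we average the density away.

Under $\mu$, the ratio $M(x|n)/\mu(x|n)$ is a nonnegative supermartingale. It converges almost surely to an integrable function $h$, which by (4) is positive with positive probability. Let $\sigma$ be the measure with density $h$ with respect to $\mu$. Fatou's lemma gives $\sigma(w)\le M(w)$ for every $w$. By Lévy's martingale convergence theorem, $\sigma(x|n)/\mu(x|n)\to h(x)$ almost surely. So $\sigma(x|n)/M(x|n)\to1$ almost everywhere on $\{h>0\}$. We may therefore fix a word $u$ and a rational $q$ with

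$$(1-\epsilon)M(u)<q<\sigma(u).$$

For $N\ge|u|$, the sum of $M$ over the extensions of $u$ of length $N$ lies between $\sigma(u)$ and $M(u)$. By enumerating $M$ from below, we can compute a rational function $g_N$ on these words, with $0\le g_N\le M$ and with sum exactly $q$. Since $g_N$ and $\sigma$ both lie below $M$,

$$\sum\min(g_N,\sigma)\ \ge\ q+\sigma(u)-M(u)\ >\ (1-2\epsilon)M(u).$$

Let $\tau$ be $\sigma$ conditioned on $u$. As $q$ and $\sigma(u)$ are at most $M(u)$, it follows that $\|g_N/q-\tau_N\|<2\epsilon$ for all $N\ge|u|$.

Now $\tau$ has a density $\varphi$ with respect to $\mu$. Extend $\mu$ to two-sided sequences, where it remains ergodic. The image of $\tau$ under $T^j$ then has density $\varphi\circ T^{-j}$. By the $L^1$ mean ergodic theorem, $k^{-1}\sum_{j<k}\varphi\circ T^{-j}\to1$ in $L^1(\mu)$. Fix $k$ for which the $L^1$ distance is below $\epsilon$. This one $k$ serves for all sample sizes.

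Define $p_n$ to be the distribution of the following outcome. Draw a word of length $N=n+k+|u|$ from $g_N/q$, independently draw $j<k$ uniformly, and return the block of length $n$ starting at position $j$. Then $(p_n)$ is a simulation, with $u$, $q$ and $k$ as constants in its program, and $\|p_n-\mu_n\|\le3\epsilon$ for all $n$. Since $\epsilon$ was arbitrary, (5) follows.

(5 ⇒ 6) follows from Lemma 6.C.1, and (6 ⇒ 1) is immediate. ∎

LEMMA 6.C.3. $\mu$ is computably decidable in the limit in chance just in case it is asymptotically derivable.

*Proof.* (⇐) Let $A_n$ be the first nonempty $A\subseteq O^n$ minimizing $\operatorname{diam}(A)+1-p_n(A)$. Comparison with the sets $G^\mu_n(r)$ shows that the minimum tends to 0. So $\mu(A_n)\to1$, and Lemma 6.A.3 gives $\nu(A_n)\to0$ for each rival.

(⇒) For $k\ge2$, let $\mathcal K(k,N)$ consist of the stationary $\lambda$ with $\lambda(A_n)\ge1-2^{-k}$ for all $n\ge N$. It contains $\mu$ when $N$ is large.

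Given $k$ and $n$, run for $n$ steps the enumeration of those $N$ for which $\mathcal K(k,N)$ is empty. Take the least $N$ not yet listed, and let $\mathcal K=\mathcal K(k,N)$. Whether or not $\mathcal K$ is empty, Lemma 6.A.2 gives $m_{\mathcal K}\ge(1-2^{-k})\mu$. So we can compute a rational $g$ on $O^n$, with $0\le g\le m_{\mathcal K}$ and with sum $1-2^{1-k}$. Normalize $g$ to obtain a distribution $p_{k,n}$.

For fixed $k$ and all large $n$, the class $\mathcal K$ has a member $\lambda$. Since $\lambda\ge g$ and $\lambda\ge(1-2^{-k})\mu$,

$$\|p_{k,n}-\mu_n\|\le\|p_{k,n}-\lambda_n\|+\|\lambda_n-\mu_n\|\le3\cdot2^{-k}=:\epsilon_k.$$

Let $p_n=p_{k,n}$ for the greatest $k\le n+2$ such that $\|p_{k,n}-p_{j,n}\|\le2\epsilon_j$ whenever $2\le j\le k$.⁶ Any fixed $j\ge2$ is itself an eligible value of $k$ for all large $n$. For such $n$ the chosen $k$ is at least $j$, and so $\|p_n-\mu_n\|\le3\epsilon_j$. Hence $\|p_n-\mu_n\|\to0$. ∎

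### 6.D. *The Grades of Derivability Are Distinct*

Henceforth $O=\{0,1,2\}$. The next three examples share one design.⁷

Let $(Z_t)_{t\in\mathbb Z}$ be independent fair bits. For each $i\in\omega$, let $(Y^i_t)_{t\in\mathbb Z}$ be a stationary binary process, called ***track $i$***. The tracks are independent of one another and of $Z$. An ***idle*** track is constantly 0. An ***active*** track with ***weight*** $\eta$ and ***rate*** $r>0$ is a Markov chain. At each step it keeps its value with probability $1-r$, and otherwise draws a fresh value, which is 1 with probability $\eta$.

Track $i$ is ***read*** at time $t$ if $Z_{t-i-1}\cdots Z_t=10^i1$. This has probability $2^{-i-2}$. The observation is $X_t=0$ if $Z_t=0$, and $X_t=1+Y^i_t$ if track $i$ is read at $t$. A countable product of mixing processes is mixing, and $X$ is a stationary function of such a product. So the law of $X_0X_1\cdots$ is a chance theory.

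Compute $n(i)\ge i+2$ so large that $10^i1$ occurs in $Z_0\cdots Z_{n(i)-1}$ with probability at least $1/2$. Let $V_i$ be the set of words of length $n(i)$ that contain $10^i2$ or $20^i2$. By considering the first occurrence of $10^i1$ in $Z$, we obtain:

> (I) The chance of $V_i$ is 0 if track $i$ is idle, and at least $\eta/2$ if it is active with weight $\eta$.

A ***schedule*** is an effective procedure which, at each stage $s\ge1$, activates finitely many hitherto idle tracks, with rational weights and with rate $2^{-s}$. Write $s_i$ and $\eta_i$ for the stage and weight of track $i$, if it is ever activated. Let $\mu$ be the resulting theory. Let $\mu^s$ be the theory in which only the tracks activated by stage $s$ are active. Then $p_n=(\mu^n)_n$ is a simulation.

Realize $\mu$ and $\mu^n$ with the same $Z$ and the same early tracks. The first $n$ observations can differ only if some track with $s_i>n$ is read during that period while it has value 1. For a given track, this has probability at most $n2^{-i-2}\eta_i$. Moreover, the probability that the track takes value 1 at all during the period is at most $\eta_i(1+n2^{-s_i})\le2\eta_i$. Hence

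$$\|p_n-\mu_n\|\le\sum_{i:\,s_i>n}\eta_i\min(2,\ n2^{-i-2}).\tag{II}$$

LEMMA 6.D.1. Some chance theory is derivable up to scale and computes the halting problem.

*Proof.* Activate track $i$ with weight $2^{-i-2}$ when $i$ is enumerated into the halting problem. By (I), $\mu$ computes the halting problem.

Let $c_s=\prod_{s_i\le s}(1-2\eta_i)^{-1}$. These rationals increase to a finite limit $c$. Suppose $|w|\le s$. With probability at least $\prod_{s_i>s}(1-2\eta_i)=c_s/c$, all tracks activated after stage $s$ are 0 during the first $|w|$ steps. This event is independent of $Z$ and of the earlier tracks. So $c\mu(w)\ge c_s\mu^s(w)$. Since $c_s/c\to1$, we also have $\mu^s(w)\to\mu(w)$. Hence $c\mu(w)=\sup_{s\ge|w|}c_s\mu^s(w)$, which is lower semicomputable. ∎

The next two schedules are run by agents $e=0,1,\dots$. Agent $e$ begins at stage $e+1$, uses the weight $\beta_e=2^{-e-5}$, and has its own infinite decidable supply of tracks. It holds one track at a time and can activate only that track. When it ***moves on***, it takes a track whose index exceeds both the current stage and its previous index.

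Consider the tracks that agent $e$ activates after stage $n$. The first contributes at most $2\beta_e$ to (II). The others have $i>n$, and together contribute at most $\beta_e\sum_{i>n}n2^{-i-2}\le\beta_e$. Thus:

> (III) For every $n$, agent $e$ contributes at most $3\beta_e$ to the sum in (II).

LEMMA 6.D.2. Some chance theory is asymptotically derivable but not derivable up to scale.

*Proof.* Let $f_e$ be the $e$th lower semicomputable function, with infinite values allowed. Agent $e$ keeps a threshold $\theta$, initially $1/2$. While holding track $i$, it waits until the enumeration of $f_e$ shows that

$$\sum_{w\in O^{n(i)}\setminus V_i}f_e(w)>\theta.$$

It then activates track $i$ and replaces $\theta$ by $\theta/(1-\beta_e/2)$. It retires if now $\theta\ge1$, and otherwise it moves on.

Each agent acts finitely often, so its contribution to (II) is eventually 0. By (III) and dominated convergence, $\|p_n-\mu_n\|\to0$.

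Suppose that $f_e=c\mu$ for some $e$ and some $c>0$. By rational rescaling we may assume that $1/2<c<1$. Initially $\theta<c$. So long as $\theta<c$, the agent cannot wait forever, since its track would then be idle and the displayed sum would equal $c$ by (I). So it acts. By (I) the sum is then at most $c(1-\beta_e/2)$, and since the sum exceeds $\theta$, the new threshold is again below $c$. The agent therefore acts infinitely often, which is a contradiction. ∎

LEMMA 6.D.3. Some chance theory is roughly derivable but not asymptotically derivable.

*Proof.* While holding track $i$, agent $e$ waits until program $e$, on input $n(i)$, returns a rational distribution $p$ on $O^{n(i)}$. It activates the track just in case $p(V_i)<\beta_e/4$. In either case it then moves on.

By (I), $|p(V_i)-\mu(V_i)|\ge\beta_e/4$ in both cases. If program $e$ computes a simulation, this happens at infinitely many sample sizes. So $\mu$ is not asymptotically derivable.

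But by (II) and (III), the schedule's own simulation has $\|p_n-\mu_n\|\le3\sum_e\beta_e=3/16$ for all $n$. By Lemma 6.C.1, $\mu$ is computably refutable in chance at level $9/16$. By Lemma 6.C.2, it is roughly derivable. ∎

### 6.E. *The Cases with No Arithmetical Bound*

By Kelly and Schulte's Lemma 7.C.6, which rests on a result of Hilbert and Bernays, there is a non-arithmetical $\delta\in\omega^\omega$ with $\{\delta\}\in\Pi^0_1$. Adding 1 to each entry, we may take $\delta$ to be the only infinite path of a decidable tree $\mathcal T$ of finite sequences of positive integers. We shall express the unbounded entries of $\delta$ as numbers of repetitions.⁸

LEMMA 6.E.1. There is a chance theory $\mu$ that computes $\delta$, is computably verifiable in the limit in chance, and is computably refutable in the limit on both readings.

*Proof.* For each finite sequence $k$ of positive integers we define a set $W_k$ of words of a common length $\ell(k)$. Let $W_\emptyset=\{200,201,210,211\}$. Let $W_{k*c}$ consist of all words

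$$v_1^c\,v_2^c\cdots v_N^c,$$

where $v_1,\dots,v_N$ lists $W_k$ without repetition and $v_1$ is its lexicographically least member. Then $W_k$ has $N(|k|)$ members, where $N(0)=4$ and $N(i+1)=(N(i)-1)!$. So $N(i)\to\infty$. Let $W=\bigcup_kW_k$. A ***$k$-text*** is a subword of a concatenation of members of $W_k$. It is also a $j$-text for each initial segment $j$ of $k$.

(A) *In a concatenation of members of $W_k$, a member of $W_k$ occurs only as one of the factors.*

For $k=\emptyset$, the symbol 2 marks the start of each factor. For $k*c$, the induction hypothesis aligns any occurrence with the factors from $W_k$. The occurrence begins with $v_1^c$, and this block appears only at the start of a factor from $W_{k*c}$.

(B) *If a member of $W_{k'}$ is a $k$-text, then one of $k,k'$ is an initial segment of the other.*

Otherwise $k$ extends some $j*c$ and $k'$ extends $j*c'$, with $c\ne c'$. The word contains $uv^{c'}u'$ for some $u,v,u'\in W_j$ with $u,u'\ne v$. But in a concatenation of members of $W_{j*c}$, every maximal run of equal factors from $W_j$ has length exactly $c$. By (A), this is a contradiction.

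*The theory.* Let $\Sigma$ be the set of streams all of whose initial segments are $\delta|i$-texts for every $i$. It is closed and shift-invariant. It is nonempty, because the least words of the sets $W_{\delta|i}$ extend one another. So $\Sigma$ carries an ergodic measure $\mu$.

Each member of $W_{\delta|(i+1)}$ uses all members of $W_{\delta|i}$ equally often. So for $x\in\Sigma$ and any nonempty word $u$, every limit point of $\mathrm{fr}_{x|n}(u)$ is within $|u|/\ell(\delta|i)$ of the average of $\mathrm{fr}_v(u)$ over $v\in W_{\delta|i}$. Letting $i$ grow, we see that all members of $\Sigma$ have the same limiting frequencies. Hence all are generic for $\mu$. With (A) and (B), this yields:

(C) *For $v\in W_k$, the number $|v|\,\mu(v)$ equals $1/N(|k|)$ if $k$ is an initial segment of $\delta$, and equals 0 otherwise.*

In particular, $\mu$ computes $\delta$.

*The rivals.* Call $w$ ***admissible*** if it is a $k$-text for some $k$ such that $\ell(k)\ge|w|$ and all proper initial segments of $k$ lie in $\mathcal T$. Initial segments of members of $\Sigma$ are admissible.

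Admissibility is decidable. By shortening $k$, we may assume that $k=\emptyset$, or that $k=j*c$ with $\ell(j)<|w|$. There are finitely many such $j$, and we can list them. Once $c\ge|w|$, the $j*c$-texts of length $|w|$ do not depend on $c$.

(D) *If $x$ has infinitely many admissible initial segments, then either $x\in\Sigma$ or $x$ ends in $v^\omega$ for some $v\in W$.*

Choose a witness $k$ for each admissible $x|n$. There are infinitely many distinct witnesses, so their initial segments form an infinite tree. By König's lemma, this tree has an infinite path or a node with infinitely many children.

An infinite path lies in $\mathcal T$, and so is $\delta$. In that case, for each $i$, arbitrarily long initial segments of $x$ are $\delta|i$-texts. Hence $x\in\Sigma$.

Suppose instead that $j$ has infinitely many children. Then each $x|m$ is a $j*c$-text for some $c\ge m$, and so is a subword of $v^c(v')^c$ for some $v,v'\in W_j$. One pair $v,v'$ serves for infinitely many $m$. If the part of $x|m$ lying in $v^c$ has unbounded length, then $x$ is a shift of $v^\omega$. Otherwise a tail of $x$ is a shift of $(v')^\omega$. This proves (D).

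A stream generic for a rival cannot lie in $\Sigma$. So every rival is of one of two kinds. Either it almost surely produces only finitely many admissible initial segments, or it is the uniform measure $\pi_v$ on the shifts of $v^\omega$, for some $v\in W$.

*Verification.* Let $z_0,z_1,\dots$ be a computable list of $W$ in which each member appears infinitely often. On a word $w$ of length $n$, output 0 just in case

- $w$ is inadmissible, or
- $n\ge2|z_n|$ and $w$ is a subword of $z_n^\omega$.

For a rival $\nu$ of the first kind, $\nu(A_n)\to0$. For a rival $\pi_v$, we have $\pi_v(A_n)=0$ infinitely often.

Under $\mu$, only the second clause can apply. It requires that $z_n$ occur starting at one of the first $|z_n|$ positions, and so it has chance at most $|z_n|\,\mu(z_n)$. Given $\epsilon>0$, (C) shows that this bound exceeds $\epsilon$ for only finitely many words $z$, each of which belongs to some $W_{\delta|i}$. For such a $z$, every $\delta|(i+1)$-text of length at least $2\ell(\delta|(i+1))$ contains another member of $W_{\delta|i}$, and so by (A) is not a subword of $z^\omega$. Hence the chance of rejection is at most $\epsilon$ for all large $n$. Thus $\mu(A_n)\to1$.

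*Refutation.* Output 1 on $w$ just in case $w$ is admissible and contains a member of $W$ of length at least $|w|/2$. On every stream in $\Sigma$, this method outputs 1 at each sample size $2\ell(\delta|i)$. Under a rival of the first kind, it almost surely stabilizes to 0.

Finally, let $v\in W_k$, and suppose that $v^\omega$ contains a member of $W_{k'}$. By (B), $k'$ is comparable with $k$. By (A), $k'$ cannot properly extend $k$, since $v^\omega$ contains no other member of $W_k$. So $v^\omega$ contains only finitely many members of $W$, and the method stabilizes to 0 under $\pi_v$ as well. It therefore refutes $\mu$ in the limit on both readings. ∎

### 6.F. *Assembling the Results*

*Proof of Theorem 5.1.* Lines (b)–(e) of the pathwise column follow from Lemmas 6.B.1 and 6.B.2. Lines (b)–(d) of the other column follow from Lemmas 6.C.2 and 6.C.3.

For line (a), suppose that $\mu$ is computable. Then the construction in Lemma 6.B.2 runs uniformly in $a$, with $t=1-a$. A pathwise refuter becomes a refuter in chance at the same level when its first 0 is made permanent. Conversely, suppose that one program refutes $\mu$ in chance at each rational level $a$. The step (1 ⇒ 2) of Lemma 6.C.2 then gives uniformly lower semicomputable functions $m_a$ with $(1-a)\mu\le m_a\le\mu$. So $\mu=\sup_am_a$ is lower semicomputable, and hence computable.

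In the starred cases, Lemma 6.E.1 supplies the example. For the upper bound, represent a measure $\nu$ by the set of pairs $(w,q)$ with $q$ rational and $q<\nu(w)$. A stationary $\nu$ is ergodic just in case $\nu(G^\nu_n(r))\to1$ for all rational $r>0$. So it is an arithmetical condition that a set represents a chance theory. In each starred case, $\mu$ is the only chance theory satisfying one further arithmetical condition: that $\nu(A_n)\to1$, that $\limsup\nu(A_n)=1$, or that $\alpha$ stabilizes to 0 with $\nu$-probability 0. The unique solution of an arithmetical condition is $\Delta^1_1$ (Kelly and Schulte 1995, Lemma 9.2). ∎

*Proof of Theorem 5.2.* The first implication is trivial. The second follows from line (d), because pathwise decision implies decision in chance. For the third, suppose that $\|p_n-\mu_n\|\to0$. Changing finitely many $p_n$ yields condition (5) of Lemma 6.C.2. That condition and Lemma 6.C.1 also show that every roughly derivable theory is computable from the halting problem. The remaining claims are Lemmas 6.D.1–6.D.3. ∎

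*Proof of Theorem 5.3.* This is the equivalence of (1), (3), (4) and (6) in Lemma 6.C.2. ∎

## 7. INCOMPLETE HYPOTHESES

One might suppose that lines (b) and (c) agree for a mundane reason, namely that a poor test can be improved by running it on several stretches of data. But the stretches are dependent, and the method is not told how far apart to place them. In fact the agreement can fail once the hypothesis leaves open which theory is true.

Let $\mathcal H$ be a set of chance theories. A method ***refutes $\mathcal H$ in chance at level $a$*** if $\rho(A_n)\ge1-a$ for all $n$ and all $\rho\in\mathcal H$, and $\nu(A_n)\to0$ for every chance theory $\nu\notin\mathcal H$.

PROPOSITION 7.1. For an incomplete hypothesis, computability alone can impose a threshold on the significance level.

That is, for each rational $b\in(0,1)$ there is a set $\mathcal H$ of computable chance theories over $\{0,1,2\}$ such that:

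1. unrestricted methods refute $\mathcal H$ in chance at every level;
2. computable methods do so at every level $a>b$;
3. no computable method does so at any level $a<b$.

*Proof.* We use the tracks of Section 6.D. Let $\rho_*$ be the theory in which all tracks are idle. Let $\nu_e$ be the theory in which track $e$ is constantly 1 and the others are idle.

For each $e$, search for an $n$ such that program $e$ returns 0 or 1 on every word of length $n$, and accepts a set of $\nu_e$-measure less than $2^{-e}$. If the search succeeds, let $s_e$ be the stage at which it does, delayed if necessary so that $s_e\ge n+e$. In that case, let $\rho_e$ be the theory in which only track $e$ is active, with weight $b$ and rate $2^{-s_e}$.

Let $\mathcal H$ consist of $\rho_*$ and these $\rho_e$. No $\nu_e$ belongs to $\mathcal H$, because $\nu_e$ gives chance 0 to both $10^e1$ and $20^e1$, and no member of $\mathcal H$ does.

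To prove (3), suppose that program $e$ refutes $\mathcal H$ at level $a$. Then its search succeeds, say at sample size $n$. Under $\rho_e$, track $e$ equals 1 throughout the first $n$ steps with probability at least $b(1-n2^{-s_e})\ge b(1-2^{-e})$. Given this event, the sample is distributed as under $\nu_e$. So $a\ge b(1-2^{-e})^2$. The method has arbitrarily large indices $e$, so $a\ge b$.

For (1) and (2), realize $\rho_e$ and $\rho_*$ with the same $Z$. The two streams differ at any given position with probability at most $2^{-e-2}$. So both $d(\rho_e,\rho_*)$ and the expected distance between the two samples of length $n$ are at most

$$\sum_j2^{-j}\min(1,\ |u_j|\,2^{-e-2}).$$

This bound is independent of $n$ and tends to 0 as $e$ grows. Hence $\mathcal H$ is $d$-closed. Applying the ergodic theorem to $\rho_*$ and to finitely many $\rho_e$, and Markov's inequality to the rest, we also find that for each $r>0$,

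$$\inf_{\rho\in\mathcal H}\rho(G^\rho_n(r))\to1.$$

For $\rho\in\mathcal H$, let $A^\rho_n$ be the first nonempty $A\subseteq O^n$ minimizing $\operatorname{diam}(A)+1-\rho(A)$. Fix $r\in(0,1/4)$. For all large $n$ and all $\rho\in\mathcal H$, the minimum is at most $3r$. Then $\rho(A_n^\rho)\ge1-3r$, and $A^\rho_n$ meets $G^\rho_n(r)$, so $A^\rho_n$ lies within $4r$ of $\rho$.

So the union of the sets $A^\rho_n$ over $\rho\in\mathcal H$ has chance $1-o(1)$, uniformly over $\mathcal H$. Its chance tends to 0 under each theory outside $\mathcal H$, since such a theory is at positive distance from $\mathcal H$. Accepting everything at finitely many sample sizes gives (1).

For (2), take the union only over $\rho_*$ and the finitely many $\rho_e$ with $s_e\le n$. This set is computable, because the chances involved are rationals that we can compute. Each omitted $\rho_e$ has $s_e>n$, and so

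$$\|(\rho_e)_n-(\rho_*)_n\|\le b(1+n2^{-n}).$$

The smaller union therefore has chance at least $1-b-o(1)$, uniformly over $\mathcal H$. Accepting everything at finitely many sample sizes gives any level $a>b$. ∎

With $b=3/100$, this is the hypothesis promised in the introduction.

## 8. CONCLUSION

A computer can test a chance theory without being able to calculate its chances. The tests of Sections 6.B and 6.C never measure the distance from the data to the theory. They find a set of samples that are close to *one another* and that has enough chance, and ergodicity ensures that such sets approach the theory. The computer need not know how fast they approach it. This is what separates the textbook recipe, line (a) of the table, from lines (b) through (d).

The choice between convergence in probability and almost sure convergence turns out to matter greatly to a computer. In line (e), it is the difference between predictions derivable up to one constant and predictions that may not be definable in arithmetic.

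Several questions remain. The starred cells have bounds but no exact characterization. Proposition 7.1 shows that the table for incomplete hypotheses must differ from ours, but does not supply that table. And our examples, like Kelly and Schulte's, were built for the purpose. It would be interesting to find a law arising in statistical mechanics that is derivable up to scale and is not computable.

## NOTES

¹ Verification at a level is omitted because it is impossible. Choose $o$ with $\mu(o)<1$, and overwrite each observation by $o$ independently with small probability. This gives rivals converging to $\mu$, so any bound on $\nu(A_n)$ for all rivals also bounds $\mu(A_n)$. The phrase "in chance" comes from Genin and Kelly (2017), whose limiting criteria are defined somewhat differently.

² There is no conflict with Kelly and Schulte's Proposition 8.2. The prior $M$ forecasts data, and is not asked for a credence in the theory itself.

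³ Effective compactness of the set of invariant measures is a standard tool; see Galatolo, Hoyrup and Rojas (2011).

⁴ The use of $d$ for testing follows Ryabko and Ryabko (2010), whose acceptance sets are balls centered on $\mu$.

⁵ Passing to a cylinder on which an approximation is nearly exact is the density idea behind the majority-vote argument of Sacks (1963).

⁶ This rule of selection is familiar from Lepski (1990). A similar device is used for coarse computability by Hirschfeldt et al. (2016).

⁷ Processes whose time scales depend on halting times go back to V'yugin (1997); see also Avigad (2012). Reading countably many parameters from a renewal process goes back to B. Ryabko (1988).

⁸ Hierarchies of uniquely readable words with equal frequencies are a standard way to build uniquely ergodic systems.
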